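\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bPhi}{\bar{\Phi}}

\begin{document}

\title{\textsc{Small p-values for dependence patterns with delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
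\maketitle

\begin{abstract}
The GAUE test of \citet{CL} detects dependence between $L\geq 2$ spike trains by comparing a delayed coincidence count with a plug-in estimate of its mean. Its statistic is known to be asymptotically Gaussian for fixed homogeneous Poisson processes, as the number of trials grows. We replace this limit theorem by a non-asymptotic expansion of both tails, with a relative error. The expansion does not require Poisson processes, and it lets the window, the delay and the firing rates vary with the number of trials. It holds up to the smaller of $m^{1/4}$ and $(1-\eps)x_*$, where $m$ is the expected number of coincidences and $x_*$ is an explicit level. For Poisson processes it fails from $(1+\eps)x_*$ on, so that this level is exact, constant included. We deduce a necessary and sufficient condition for the Gaussian limit, the optimal Berry--Esseen rate $m^{-1/2}$, and a sharp bound on the number of windows and patterns that can be tested while keeping the false discovery rate under control.
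\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Neurons that take part in a common task are thought to fire within a few milliseconds of each other more often than their firing rates would predict. To check this on recordings, one counts near-simultaneous spikes and asks whether chance can account for the result. Neither the neurons involved nor the time of their cooperation is known in advance. The question is therefore asked thousands of times on the same data, and only very small p-values lead to a detection.

The Unitary Events method \citep{Grun2002} counts coincidences after binning the spike trains. A count that needs no binning was analysed for two neurons in \citep{MTGAUE}, and then for any number of neurons in \citep{CL}. The main result of the latter article (Theorem 3.2) is a central limit theorem for the count, centred and scaled with estimated firing rates. It assumes homogeneous Poisson processes whose parameters stay fixed while the number $M$ of trials tends to infinity. Its authors point to two open problems. Their simulations produce too many very small p-values, which prevents them from testing many time windows. The simulations also suggest that the test tolerates refractory periods, which their theorem does not cover.

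Later work on spike trains has mostly turned to resampling. For two neurons, permutation tests have an exact level without any model \citep{Albert2015}, and their separation rates are studied in \citep{Tchouanti}. These results do not concern the closed-form Gaussian p-values. General tools give part of the answer. With fixed parameters, a Berry--Esseen bound of order $M^{-1/2}$ follows from the quantitative delta method \citep{ChenShao,PinelisMolzon}, but an absolute error says nothing about p-values below $M^{-1/2}$. The classical theorem of Cram\'er does not apply, because the Poissonian count has no exponential moment. The closest result that we know of is in \citep{ST}. It covers Poisson $U$-statistics of order $L$ normalized by their \emph{true} mean and variance. With fixed parameters, it bounds the logarithm of the ratio of their tail at $x$ to the Gaussian tail by $C(1+x^3)M^{-1/(4L-2)}$, for $x\leq cM^{1/(4L-2)}$.

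Our aim is to determine exactly how far the Gaussian p-values can be trusted. We treat the statistic with estimated rates, for spike trains that need not be Poisson, and with parameters that may vary. In the fixed Poissonian case the factor $M^{-1/(4L-2)}$ in the error becomes $M^{-1/2}$, and the range is extended to the point where the approximation breaks down.

The breakdown is caused by a single burst of spikes. This mechanism is well known for i.i.d.\ sums with stretched exponential tails \citep{Nagaev} and for large deviations of random geometric graphs \citep{CH}. The proofs also borrow Cram\'er's change of measure and the factorization method of \citet{Heinrich}.

Section \ref{sec:def} recalls the test. Section \ref{sec:main} contains the assumptions and the main theorem. Its sharpness is established in Section \ref{sec:sharp}, and Section \ref{sec:mult} deals with multiple testing. The proofs are gathered in Section \ref{sec:proofs}.

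\section{The delayed coincidence count and the GAUE test}
\label{sec:def}

We observe $M\geq1$ i.i.d.\ trials of simple point processes $N_1,\dots,N_L$, $L\geq 2$, on a window $[a,b]$ of length $T$. The null hypothesis $\mathcal H_0$ is their mutual independence. Fix a delay $0<\delta<T/2$ and put
\[
\chi(t_1,\dots,t_L)=\ind_{\max_l t_l-\min_l t_l\leq\delta},\qquad
I_0=\int_{[a,b]^L}\chi=LT\delta^{L-1}-(L-1)\delta^L .
\]
A \emph{coincidence} is a tuple of spikes from the same trial, one per neuron, at which $\chi=1$. Let $X$ be the number of coincidences and $n_l$ the number of spikes of neuron $l$, both summed over the trials. The firing rates are estimated by $\hat\lambda_l=n_l/(MT)$.

For a non-empty $\cJ\subset\{1,\dots,L\}$, let $\chi_\cJ$ be the integral of $\chi$ over the variables outside $\cJ$. Put $f_\cJ=\chi_\cJ$ if $\#\cJ\geq2$, and $f_\cJ=\chi_\cJ-I_0/T$ if $\#\cJ=1$. For $\lambda=(\lambda_1,\dots,\lambda_L)$ define
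\begin{equation}\label{eq:s0}
m_0(\lambda)=MI_0\prod_l\lambda_l,\qquad
s_0^2(\lambda)=M\sum_{\cJ\neq\emptyset}\ \prod_{l\in\cJ}\lambda_l\prod_{l\notin\cJ}\lambda_l^2\int f_\cJ^2 .
\end{equation}

\begin{defin}[The GAUE statistic]
Let $S=(X-m_0(\hat\lambda))/s_0(\hat\lambda)$, with $S=0$ if some $n_l$ vanishes. The p-value of the symmetric test is $2\bPhi(|S|)$, where $\bPhi=1-\Phi$ is the standard Gaussian tail.
\end{defin}

Expanding $\int f_\cJ^2$ for the singletons shows that $s_0^2(\lambda)=M\sigma^2$, with $\sigma^2$ as in \citep[Theorem 3.2]{CL}. So $S$ is exactly the statistic of that theorem.

\section{Study of the GAUE statistic}
\label{sec:main}

From now on $\mathcal H_0$ holds, and $R\geq2$ is an arbitrary fixed number.

\begin{assumption}\label{A1}
Each $N_l$ has a constant mean firing rate $\lambda_l>0$. For every $k\geq1$, its $k$-th factorial moment measure has a density bounded by $(R\lambda_l)^k$.
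\end{assumption}

By thinning, the bound holds as soon as the conditional intensity of $N_l$ never exceeds $R\lambda_l$. This covers Poisson processes, stationary processes with dead time, stationary non-linear Hawkes processes with bounded intensity, and bounded random changes of excitability from trial to trial.

\begin{assumption}\label{A2}
There is $D\in[\delta,T]$ with $\max_l\lambda_lD\leq R$ such that, for all $l$ and $t$, the restrictions of $N_l$ to $[a,t]$ and to $(t+D,b]$ are independent.
\end{assumption}

On a short window, that is when $\max_l\lambda_lT\leq R$, one takes $D=T$ and nothing is required of the memory of the processes. For Poisson processes one takes $D=\delta$ and the window is arbitrary. Every model covered by \citep[Theorem 3.2]{CL} therefore satisfies both assumptions for some $R$.

Write $m=m_0(\lambda)=\E[X]$ and $\bar\rho=\delta\max_l\lambda_l$. Linearizing the numerator of $S$ leads to
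\[
Y=X-m-m\sum_l\Big(\frac{\hat\lambda_l}{\lambda_l}-1\Big),\qquad s^2=\Var(Y),\qquad v=\frac{s}{s_0(\lambda)} .
\]

\begin{prop}\label{prop:var}
Under \ref{A1} and \ref{A2}, $|s^2/m-1|\leq C\bar\rho$ and $|v^2-1|\leq C\bar\rho$, where $C$ depends only on $L$ and $R$. For Poisson processes, $v=1$, $s^2\geq m$, and $Y$ is uncorrelated with every $\hat\lambda_l$.
\end{prop}

\begin{assumption}\label{A3}
$s^2\geq m/R$.
\end{assumption}

This only excludes a degenerate variance. By Proposition \ref{prop:var}, it is automatic for Poisson processes, and for all processes when $\bar\rho$ is small enough.

\subsection{Tail properties}

Two quantities govern the tails of $S$. The first one is a skewness coefficient. With $W=Y/s$ and $g_l=\Cov(W,\hat\lambda_l/\lambda_l)$, put
\[
\kappa=\E[W^3]-6\beta,\qquad
\beta=\sum_l g_l\,\frac{\partial\log s_0}{\partial\log\lambda_l}(\lambda)+\frac ms\sum_{l<l'}g_lg_{l'} .
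\]
For Poisson processes, $\beta=0$. The second one describes bursts.

\begin{defin}[The critical level]
For $k\in\{1,2,\dots\}^L$, let
\[
\pi(k)=\prod_lk_l,\qquad \Psi(k)=1+\sum_l(k_l-1)\log\Big(e+\frac{k_l}{\lambda_l\delta}\Big).
\]
The critical level is
\begin{equation}\label{eq:xstar}
x_*=\min_k\Big\{\frac{\pi(k)}{2s}+\frac{s\,\Psi(k)}{\pi(k)}\Big\}.
\end{equation}
\end{defin}

This formula has a simple reading. If each neuron $l$ fires $k_l$ times in one interval of length $\delta$, then $W$ increases by about $t=\pi(k)/s$. For Poisson processes this has a probability of roughly $e^{-\Psi(k)}$. Such a burst is a cheaper way to reach $x$ than a Gaussian fluctuation when $\Psi(k)+(x-t)^2/2<x^2/2$, and some $k$ satisfies this inequality exactly when $x>x_*$.

Note that $\Psi(k)\geq\max_lk_l\geq\pi(k)^{1/L}$. Comparing $\pi(k)$ with $s^{2L/(2L-1)}$ gives
\begin{equation}\label{eq:xlow}
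x_*\geq\tfrac12\,s^{1/(2L-1)} .
\end{equation}

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A3} and let $\eps\in(0,1)$. There is a constant $C$, depending only on $L$, $R$ and $\eps$, such that $|\kappa|\leq C/\sqrt m$ and
\[
\left|\frac{\P(\pm S>vx)}{\bPhi(x)\exp(\pm\kappa x^3/6)}-1\right|\leq C\,\frac{1+x^2}{\sqrt m}
\qquad\text{for } 0\leq x\leq\min\big((1-\eps)x_*,\,m^{1/4}\big).
\]
\end{thm}

The proof is given in Section \ref{pf:main}. No lower bound is imposed on the number of trials, on the delay or on the firing rates, and the rates may be of different orders of magnitude.

\subsection{Independence test}

Theorem \ref{thm:main} tells exactly when the GAUE statistic has its nominal limit.

\begin{cor}\label{cor:clt}
Under \ref{A1}--\ref{A3}, the following statements hold.
\begin{itemize}
\item $\sup_x|\P(S\leq vx)-\Phi(x)|\leq C/\sqrt m$, where $C$ depends only on $L$ and $R$.
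\item Along any sequence of models with fixed $L$ and $R$, $S$ converges in distribution to $\mathcal N(0,1)$ if and only if $m\to\infty$ and $v\to1$. In particular, if the processes are Poisson or if $\bar\rho\to0$, it does so if and only if $m\to\infty$.
\end{itemize}
\end{cor}

Theorem 3.2 of \citep{CL} is the case of fixed Poisson processes and $M\to\infty$. The corollary also covers a single long recording. It shows moreover that the unmodified test is valid for non-Poisson spike trains when the delay is short compared with the interspike intervals.

\section{Sharpness Study: Poissonian Framework}
\label{sec:sharp}

In this section the $N_l$ are homogeneous Poisson processes with $\bar\rho\leq R$. We first show that the factor $1-\eps$ in Theorem \ref{thm:main} cannot be replaced by $1+\eps$.

\begin{thm}\label{thm:fail}
Let $\eps\in(0,1)$. There are $c,C>0$, depending only on $L$, $R$ and $\eps$, such that if $m\geq C$, then
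\[
\P(S>x)\geq e^{cx^2}\,\bPhi(x)\qquad\text{for }(1+\eps)x_*\leq x\leq m^{1/4}.
\]
\end{thm}

In this range $\kappa x^3=O(x)$, so the skewness correction cannot make up for the factor $e^{cx^2}$. The next result gives the size of $\kappa$ and of $x_*$.

\begin{prop}\label{prop:size}
If $\bar\rho\leq1$, then $\kappa\geq m/(3s^3)$. If all the parameters except $M$ are fixed, then, whatever the value of $\bar\rho$, as $M\to\infty$,
\begin{equation}\label{eq:fixed}
x_*^{\,2L-1}\sim\Big(\frac{2L-1}{2L-2}\Big)^{L-1}\sigma\sqrt M\,(\log M)^L .
\end{equation}
\end{prop}

\begin{rem}
With fixed parameters $Y$ is an i.i.d.\ sum, and \eqref{eq:fixed} is a threshold of the kind found by \citet{Nagaev}. Its order of magnitude appears in \citep[Theorem 3.5]{ST}, for the moderate deviation principle of i.i.d.\ sums of Charlier polynomials.
\end{rem}

\begin{cor}\label{cor:sharp}
Assume $\bar\rho\leq1$.
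\begin{itemize}
\item With constants $c,C>0$ depending only on $L$,
\[
c\min(1,m^{-1/2})\leq\sup_x|\P(S\leq x)-\Phi(x)|\leq C\min(1,m^{-1/2}).
\]
\item Consider a sequence of models with $m\to\infty$, and levels $\bar x\geq 0$. The ratio $\P(|S|>x)/(2\bPhi(x))$ tends to $1$ uniformly on $[0,\bar x]$ if $\bar x=o(m^{1/6})$ and $\limsup\bar x/x_*<1$. It does so only if $\bar x=o(m^{1/6})$ and $\limsup\bar x/x_*\leq1$.
\end{itemize}
\end{cor}

\begin{rem}
These results agree with the excess of very small p-values reported in \citep{CL}. Below $x_*$ the two-sided tail is inflated by the factor $\cosh(\kappa x^3/6)$, and above $x_*$ by much more. For $L=4$, $M=50$, $T=0.3$s, $\delta=0.01$s and rates of $14$Hz, which is typical of their simulations, the effective sample size is only $m\approx2.2$.
\end{rem}

\section{Multiple window and pattern test}
\label{sec:mult}

Suppose that $H$ symmetric GAUE tests are run on one recording. Each has its own window, delay and subset of neurons, and the windows and subsets may overlap. Let $p_{(1)}\leq\dots\leq p_{(H)}$ be the p-values, $q\in(0,1)$ and $\ell_H=\sum_{r\leq H}1/r$.

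Bonferroni's procedure rejects the p-values that are at most $q/H$. The step-up procedure of slope $t$ rejects the $\hat r$ smallest ones, where $\hat r$ is the largest $r$ with $p_{(r)}\leq rt$, or $0$ if there is none. The slope $q/H$ gives the BH procedure \citep{BH}, and $q/(H\ell_H)$ gives the BY procedure \citep{BY}.

\begin{cor}\label{cor:fdr}
Fix $\eps\in(0,1)$ and let $H\to\infty$, with $R$ fixed and subsets of bounded size.
\begin{itemize}
\item Suppose that the true null hypotheses satisfy \ref{A1}--\ref{A3} and, uniformly among them,
\[
\log H=o(m^{1/3}),\qquad (v-1)\log H\to0,\qquad 2\log H\leq(1-\eps)x_*^2 .
\]
Then the family-wise error rate of Bonferroni's procedure and the false discovery rate of BY are at most $q+o(1)$, whatever the dependence between the tests. So is the false discovery rate of BH if the p-values are independent.
\item Suppose that one subset of independent homogeneous Poisson neurons is tested, with one delay such that $\bar\rho\leq R$, on $H$ disjoint windows of equal length. If $(1+\eps)x_*^2\leq2\log H\leq\sqrt m/2$, then the false discovery rate of each of the three procedures tends to $1$.
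\end{itemize}
\end{cor}

The condition on $v$ is void for Poisson processes, and otherwise follows from $\bar\rho\log H\to0$. For fixed Poisson parameters and $L\geq3$, \eqref{eq:fixed} gives $x_*^2=o(m^{1/3})$. The critical number of tests is then given by $\log H\sim x_*^2/2$.

\section{Conclusion}

The accuracy of the GAUE test is governed by the expected number $m$ of coincidences. Its Gaussian p-values are affected by three things: a variance ratio $v$, which is close to $1$ for short delays; a skewness of order at most $m^{-1/2}$; and bursts, which in the Poisson case take over exactly at the level $x_*$. Within these limits the test can be run on a number of windows and patterns that grows like a stretched exponential of $m$.

Some questions remain. Our constants are not numerically explicit and depend on $L$ and $R$. We do not describe the transition at $x=(1+o(1))x_*$. Finally, \ref{A1} excludes time-varying mean rates, which call for another centring, and linear self-exciting Hawkes processes.

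\section{Proofs}
\label{sec:proofs}

The letters $c,C$ and the symbol $O(\cdot)$ involve only $L$, $R$ and, where it appears, $\eps$. The same holds for the phrase ``$m$ large''. Further dependences are shown as subscripts. Vectors carry the maximum norm.

\subsection{Cells, blocks and local estimates}
\label{pf:local}

Take $\delta$ as the unit of time. The window becomes $[0,\tau]$ with $\tau>2$, and the rates become $\rho_l=\lambda_l\delta\leq R$. Put $\rho=\prod_l\rho_l$.

Cut each trial into $\lfloor\tau\rfloor$ \emph{cells} of equal length, which lies in $[1,3/2)$. Number the $K=M\lfloor\tau\rfloor$ cells consecutively, trial after trial. A coincidence lies in one cell or in two consecutive cells, and we attach it to the cell of its earliest spike. Group the cells into $B=\lceil K/d\rceil$ \emph{blocks} of $d=\lceil D\rceil+2$ consecutive cells, the last block being possibly shorter. Put $\mu=d\rho$ and $\alpha_l=m/\E[n_l]$. Since $d\leq 4D\leq6K$,
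\begin{equation}\label{eq:sizes}
d\rho_l\leq C,\qquad \mu\leq C\bar\rho,\qquad cm\leq B\mu\leq Cm,\qquad \alpha_l\leq L\rho/\rho_l\leq C\bar\rho .
\end{equation}

Let $V_i$ be the number of coincidences attached to block $i$, and $n_{l,i}$ the number of spikes of neuron $l$ in it. Then
\[
Y=\sum_i(Y_i-\E Y_i),\qquad Y_i=V_i-\sum_l\alpha_ln_{l,i}.
\]
By \ref{A2}, the sequence $(V_i,n_{1,i},\dots,n_{L,i})_i$ is $1$-dependent: its terms up to $i$ are independent of its terms from $i+2$ on.

The bound in \ref{A1} also holds for the process formed by the $M$ independent trials of neuron $l$, which we still call $N_l$. Let $G_i$ be the union of the blocks $i-1,i,i+1$, and let $\bar n_i=\sum_lN_l(G_i)$. For $u\geq0$, the identity $e^{un}=\sum_j(e^u-1)^j\binom nj$, together with \ref{A1} and $d\rho_l\leq C$, gives $\E[e^{uN_l(G_i)}]\leq C_u$ and $\E[e^{uN_l(G_i)}N_l(dt)]\leq C_u\rho_l\,dt$. Since the neurons are independent,
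\begin{equation}\label{eq:counts}
\E[e^{u\bar n_i}]\leq C_u,\qquad \E[V_ie^{u\bar n_i}]\leq C_u\mu,\qquad \E[\alpha_ln_{l,i}e^{u\bar n_i}]\leq C_u\mu .
\end{equation}

Call $\psi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is concave and non-decreasing, $\psi(0)=0$, and $\psi(\pi(k))\leq\Psi(k)$ for all $k$. Such a function is subadditive. Convex combinations of admissible functions are admissible, and so is $\psi_1(u)=u^{1/L}$.

\begin{lem}\label{lem:local}
Let $X_I$ be the number of coincidences attached to a set $I$ of cells. For $\eta\in(0,1)$ and $\psi$ admissible,
\[
\E\big[e^{(1-\eta)\psi(X_I)}\ind_{X_I\geq1}\big]\leq C_\eta\big(e^{C_\eta\rho\,\#I}-1\big).
\]
\end{lem}

\begin{proof}
Let $p=\lceil2/\eta\rceil$. For each residue $r$ modulo $p$, cut the sequence of cells after every index congruent to $r$. Let $\mathcal G_r$ be the set of resulting segments that meet $I$, so that $\#\mathcal G_r\leq\#I$. Write $k(G)=(N_l(G))_l$. A coincidence is split by at most one of the $p$ cuttings. Hence, for some $r$,
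\[
(1-1/p)X_I\leq\sum_{G\in\mathcal G_r}\pi(k(G)),\qquad\text{and so}\qquad(1-1/p)\psi(X_I)\leq\sum_{G\in\mathcal G_r}\psi\big(\pi(k(G))\big).
\]
Put $F(k)=e^{(1-\eta/2)\Psi(k)}$ if all $k_l\geq1$, and $F(k)=0$ otherwise. Since $1-\eta\leq(1-\eta/2)(1-1/p)$,
\[
e^{(1-\eta)\psi(X_I)}\ind_{X_I\geq1}\leq\sum_r\ \sum_{\emptyset\neq\mathcal G\subset\mathcal G_r}\ \prod_{G\in\mathcal G}F(k(G)).
\]
The segments are disjoint and of length at most $2p$. Bounding $\ind_{n=j}$ by $\binom nj$ and using \ref{A1}, we see that the last product has expectation at most $\Sigma^{\#\mathcal G}$, where
\[
\Sigma=\sum_kF(k)\prod_l\frac{(2pR\rho_l)^{k_l}}{k_l!}.
\]
Now $j!\geq(j/e)^{j-1}$ and $\rho_l/j\leq(eR+1)/(e+j/\rho_l)$ for $j\geq1$. Therefore
\[
\Sigma\leq C_\eta\,\rho\Big(\sum_{j\geq1}C_\eta^{\,j-1}(e+j/R)^{-\eta(j-1)/2}\Big)^L\leq C'_\eta\,\rho .
\]
The expectation to be bounded is at most $p((1+\Sigma)^{\#I}-1)$.
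\end{proof}

Lemma \ref{lem:local} with $\psi_1$, and \eqref{eq:counts}, give for every $p\geq1$
\begin{equation}\label{eq:mom}
\E[V_i^p]+\E[(\alpha_ln_{l,i})^p]\leq C_p\,\mu .
\end{equation}

\subsection{Proof of Proposition \ref{prop:var}}

Consider the ordered pairs of distinct coincidences attached to two consecutive blocks. By \ref{A1}, the expected number of pairs with no common spike is at most $C\mu^2\leq C\mu\bar\rho$. In a pair with a common spike, the second coincidence has at least one new spike, and its new spikes lie within distance $1$ of a common one. So the expected number of these pairs is also at most $C\mu\bar\rho$. Hence
\[
\Var(V_i)=\E[V_i]+O(\mu\bar\rho),\qquad\Cov(V_i,V_{i+1})=O(\mu\bar\rho).
\]
By \eqref{eq:counts} and $\alpha_l\leq C\bar\rho$, the terms of $\Cov(Y_i,Y_{i'})$, $|i-i'|\leq1$, that involve a spike count are $O(\mu\bar\rho)$ too. Summing over $i$ gives $s^2=m(1+O(\bar\rho))$.

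Suppose now that the processes are Poisson. Let $\tilde N_l^{(j)}$ be the compensated measure of neuron $l$ in trial $j$. Expanding the product of the $\rho_l\,dt+d\tilde N^{(j)}_l$ gives
\begin{equation}\label{eq:chaos}
Y=\sum_{j=1}^M\sum_{\cJ\neq\emptyset}\ \prod_{l\notin\cJ}\rho_l\int f_\cJ\prod_{l\in\cJ}d\tilde N^{(j)}_l .
\end{equation}
The terms are orthogonal, so $s^2=s_0^2(\lambda)$. The term of \eqref{eq:s0} with $\#\cJ=L$ equals $m$. Since $\int f_{\{l\}}=0$, $Y$ is orthogonal to $n_l$.

Applying the first paragraph to Poisson processes gives $m\leq s_0^2(\lambda)\leq m(1+C\bar\rho)$. The bound on $v$ follows in general. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

We now have $cm\leq s^2\leq Cm$. Put
\[
Z_l=\sqrt m\Big(\frac{\hat\lambda_l}{\lambda_l}-1\Big)=\frac{\alpha_l(n_l-\E n_l)}{\sqrt m},\qquad\gamma_l=\E[WZ_l]=\sqrt m\,g_l,\qquad\kappa_0=\E[W^3].
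\]
By \eqref{eq:mom} and $1$-dependence, the mixed moments of the centred vector $(W,Z)$ are $O(1)$ at order two and $O(m^{-1/2})$ at order three. The logarithmic derivatives of $s_0$ lie in $[1/2,1]$. So $\kappa_0$, $\beta$ and $\kappa$ are $O(m^{-1/2})$. The theorem is then trivial for bounded $m$, and we assume $m$ large.

\paragraph{Step 1: choice of a truncation level.}
Put
\[
\theta_0=50^{-L},\qquad A=64/\theta_0,\qquad\eta=\eps/72,\qquad y=\min(Ax_*,2m^{1/4}).
\]
By \eqref{eq:xlow}, $y\geq cm^{1/(4L-2)}$. Thus $e^{-cy^2}$ absorbs any factor $m^Ce^{Cy}$, which we use without further mention. For $x,t\geq0$, let
\[
\phi_x(t)=\int_0^t(x-u)_+\,du=\tfrac12x^2-\tfrac12(x-t)_+^2 .
\]
This function of $t$ is concave and at most $xt$. Also $\phi_x\leq(x/x_*)\phi_{x_*}$ for $x\leq x_*$.

Suppose that $\Psi(k)<\pi(k)$. As $\Psi(k)\geq\max_lk_l$, at least two coordinates of $k$ exceed $1$. For an integer $r\geq1$ define $k^{[r]}$ by $k_l^{[r]}=1+r(k_l-1)$. Then
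\begin{equation}\label{eq:dilate}
\tfrac14r^2\pi(k)\leq\pi(k^{[r]})\leq r^L\pi(k),\qquad\Psi(k^{[r]})\leq r(1+\log r)\Psi(k).
\end{equation}
Inserting $k^{[r]}$ in \eqref{eq:xstar} gives, with $t=\pi(k)/s$,
\begin{equation}\label{eq:dilate2}
x_*\leq\frac{r^Lt}2+\frac{4(1+\log r)}r\,\frac{\Psi(k)}t .
\end{equation}

\begin{lem}\label{lem:adm}
There is a constant $0<\theta\leq\eps\theta_0/(4A^2)$ such that, for $m$ large, the functions
\[
\psi_2(u)=\eta^{-1}y\min(u/s,\theta y)\qquad\text{and}\qquad\psi_3(u)=(1+\eta)^{-1}\phi_{x_*}(u/s)
\]
are admissible.
\end{lem}

\begin{proof}
If $\pi(k)>u\geq1$, lower a largest coordinate of $k$ by one, repeatedly, until the product is at most $u$. This yields $k'$ with
\begin{equation}\label{eq:reduce}
(1-u^{-1/L})u\leq\pi(k')\leq u,\qquad\Psi(k')\leq\Psi(k).
\end{equation}

Choose $r$ with $8(1+\log r)/(\eta r)<1/(2A)$, and then $\theta\leq\eps\theta_0/(4A^2)$ with $r^L\theta\leq1/A$. Let $t=\pi(k)/s\leq\theta y$, and suppose that $\Psi(k)<2yt/\eta$. Since $y/s\leq Cm^{-1/4}$, we have $\Psi(k)<\pi(k)$. Then \eqref{eq:dilate2} gives $x_*<y/A$, a contradiction. So $\Psi(k)\geq2\psi_2(\pi(k))$ when $\pi(k)\leq\theta ys$. For larger products, apply \eqref{eq:reduce} with $u=\theta ys$, which exceeds $2^L$. This gives $\Psi(k)\geq2\psi_2(u/2)=\psi_2(\pi(k))$.

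If $t=\pi(k)/s\leq x_*$, then $\phi_{x_*}(t)=x_*t-t^2/2\leq\Psi(k)$ by \eqref{eq:xstar}. For larger products, apply \eqref{eq:reduce} with $u=x_*s$. By concavity, $\Psi(k)\geq(1-u^{-1/L})\phi_{x_*}(x_*)\geq\psi_3(\pi(k))$.
\end{proof}

Define
\[
V_i'=\min(V_i,\theta ys),\qquad Y_i'=V_i'-\sum_l\alpha_ln_{l,i},\qquad W'=W-\frac1s\sum_i(V_i-V_i')\leq W .
\]
Let $\cB=\{i:V_i>\theta ys\}$ be the set of \emph{bad} blocks. Lemma \ref{lem:local} with $\psi_2$ gives
\begin{equation}\label{eq:bad}
\sum_i\P(i\in\cB)\leq Cm\,e^{-\theta y^2/(2\eta)}\leq e^{-5\theta y^2}.
\end{equation}
Computing fourth moments separately over the even and the odd blocks, \eqref{eq:mom} gives $\|X\|_4\leq Cm$ and $\|W\|_4+\|Z_l\|_4\leq C$. By H\"older's inequality,
\begin{equation}\label{eq:close}
\|W-W'\|_3\leq s^{-1}\|X\|_4\,\P(\cB\neq\emptyset)^{1/12}\leq1/m .
\end{equation}

\paragraph{Step 2: Laplace transform of the truncated sum.}
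The next lemma follows the method of \citet{Heinrich}.

\begin{lem}\label{lem:fact}
Let $\xi_1,\dots,\xi_B$ be centred $1$-dependent complex random variables with sum $\Xi$. Suppose that $\zeta_i=|\xi_i|e^{|\Re\xi_i|}$ satisfies $\|\zeta_i\|_4\leq w\leq1/8$ for all $i$. Then, with an absolute constant,
\[
\E[e^\Xi]=\exp\big(\tfrac12\E[\Xi^2]+\tfrac16\E[\Xi^3]+O(Bw^4)\big).
\]
\end{lem}

\begin{proof}
Put $F_i=e^{\xi_i}-1$ and $a_{i,r}=\E[F_iF_{i-1}\cdots F_{i-r+1}]$. We have $|F_i-\sum_{1\leq j<p}\xi_i^j/j!|\leq\zeta_i^p$ for $p\geq1$. In particular $|a_{i,1}|\leq w^2$. The Cauchy--Schwarz inequality between the even and the odd factors gives $|a_{i,r}|\leq w^r$.

Let $P_i=\E\prod_{j\leq i}(1+F_j)$, with $P_0=P_{-1}=1$. Expand the product and sort its terms by the length $r$ of the run of indices ending at $i$. This gives $P_i=P_{i-1}+\sum_{r=1}^ia_{i,r}P_{i-r-1}$. So the ratios $Q_i=P_i/P_{i-1}$ satisfy
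\[
Q_i=1+\sum_{r=1}^i\frac{a_{i,r}}{Q_{i-1}\cdots Q_{i-r}},\qquad Q_0=1.
\]
By induction they are well defined and $|Q_i-1|\leq2w^2+\sum_{r\geq2}(2w)^r\leq8w^2\leq 1/2$. Inserting this bound in the recursion gives $\log Q_i=a_{i,1}+a_{i,2}+a_{i,3}+O(w^4)$ for the principal logarithm. By H\"older's inequality, with $\xi_0=\xi_{-1}=0$, this equals
\[
\E\big[\tfrac12\xi_i^2+\xi_i\xi_{i-1}\big]+\E\big[\tfrac16\xi_i^3+\tfrac12\xi_i^2\xi_{i-1}+\tfrac12\xi_i\xi_{i-1}^2+\xi_i\xi_{i-1}\xi_{i-2}\big]+O(w^4).
\]
The two expectations sum over $i$ to $\frac12\E[\Xi^2]$ and $\frac16\E[\Xi^3]$.
\end{proof}

Let $z$ be complex with $|\Re z|\leq3y$ and $|\Im z|\leq c_1\sqrt m$, and let $u$ be real with $|u|\leq m^{1/4}$. Fix $l$ and take
\[
\xi_i=z\,\frac{Y_i'-\E Y_i'}s+u\,\frac{\alpha_l(n_{l,i}-\E n_{l,i})}{\sqrt m}.
\]
For $m$ large, $4|\Re\xi_i|\leq12\eta\psi_2(V_i)+\bar n_i+1$. Moreover,
\[
|\xi_i|\leq C\,\frac{|z|+|u|}{\sqrt m}\Big(V_i+\sum_{l'}\alpha_{l'}n_{l',i}+\mu\Big).
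\]
The variables $V_i^{12}$, $e^{36\eta\psi_2(V_i)}$ and $e^{6\bar n_i}$ have integral $O(\mu)$ over $\{V_i\geq1\}$, by \eqref{eq:mom}, Lemma \ref{lem:local} and \eqref{eq:counts}. We use H\"older's inequality on that event, and \eqref{eq:counts} on $\{V_i=0\}$. This gives $\E[\zeta_i^4]\leq C(|z|^4+u^4)\mu/m^2$.

If the constant $c_1$ is small, Lemma \ref{lem:fact} applies. By \eqref{eq:close} the moments of $W'$ may be replaced by those of $W$, and we get
\begin{equation}\label{eq:lap}
\E[e^{zW'+uZ_l}]=\exp\big(\tfrac12\E[(zW+uZ_l)^2]+\tfrac16\E[(zW+uZ_l)^3]+E_u(z)\big),
\end{equation}
with $|E_u(z)|\leq C(1+|z|^4+u^4)/m$. The remainder is holomorphic in $z$, because each $\log Q_i$ is.

Let $J=\lceil1/\theta\rceil$. For a set $\cI$ of at most $6J$ blocks, put $W^\cI=s^{-1}\sum_{i\notin\cI}(Y_i'-\E Y_i')$. Its variance is $1+O(1/m)$ and its third moment is $O(m^{-1/2})$. Since $y^2\leq4\sqrt m$, Lemma \ref{lem:fact} gives $\log\E[e^{zW^\cI}]\leq z^2/2+Cy$ for $z\in[-y,y]$. By Chernoff's bound,
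\begin{equation}\label{eq:chern}
\P(|W^\cI|\geq x-t)\leq\exp\big(-x^2/2+\phi_x(t)+Cy\big)\qquad(0\leq x\leq y,\ t\geq0).
\end{equation}

\paragraph{Step 3: tails of the truncated sum.}
We show that, for $0\leq x\leq y$,
\begin{align}
\P(\pm W'>x)&=\bPhi(x)e^{\pm\kappa_0x^3/6}\Big(1+O\Big(\frac{1+x^2}{\sqrt m}\Big)\Big),\label{eq:T1}\\
\P(W'>x)&\geq e^{-x^2/2-Cy}.\label{eq:T2}
\end{align}
We also show that, for any fixed real $u$, $m$ large, $|x|\leq y$ and $h>0$,
\begin{equation}\label{eq:T3}
\E\big[e^{u(Z_l-x\gamma_l)}\ind_{|W'-x|\leq h}\big]\leq C_u\,(h+m^{-1/2})\,e^{-x^2/2+\kappa_0x^3/6+|x|h}.
\end{equation}
We use two inequalities of Esseen \citep[Chapters III and V]{Petrov}. Let $U$ have characteristic function $\hat F$, and let $t_0>0$. The Kolmogorov distance from $U$ to a Gaussian law of variance $1$ and characteristic function $\hat G$ is at most $C\int_{-t_0}^{t_0}|\hat F(t)-\hat G(t)|\,|t|^{-1}dt+C/t_0$. Also, $\P(|U|\leq h)\leq C(h+1/t_0)\int_{-t_0}^{t_0}|\hat F(t)|\,dt$.

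\emph{Proof of \eqref{eq:T1} and \eqref{eq:T2}.} We treat $W'$, the case of $-W'$ being identical. For $|t|\leq c_1\sqrt m$,
\[
|E_0(x+it)-E_0(x)|\leq C|t|\,\frac{(1+x)^3+|t|^3}m .
\]
For $|t|\geq1+x$ this follows from the bound on $E_0$. For smaller $|t|$ it follows from Cauchy's estimate on discs of radius $1+x$.

Let $\mathbb Q$ be the probability with density proportional to $e^{xW'}$. Put $U=W'-x$ and $b_x=\kappa_0x^2/2=O(1)$. By \eqref{eq:lap}, $U$ has characteristic function $\exp(ib_xt-t^2/2+r(t))$ under $\mathbb Q$, where
\[
|r(t)|\leq C|t|\,\frac{(1+x)(1+|t|)+t^2}{\sqrt m}.
\]
For a small constant $c_2$, this is at most $1+t^2/4$ when $|t|\leq c_2\sqrt m$. So, under $\mathbb Q$, the Kolmogorov distance from $U$ to $\mathcal N(b_x,1)$ is $O((1+x)/\sqrt m)$. Now
\[
\P(W'>x)=e^{-x^2/2+\kappa_0x^3/6+E_0(x)}\,\E_{\mathbb Q}[e^{-xU}\ind_{U>0}].
\]
Since $\mathbb Q(0<U\leq1)\geq c$, \eqref{eq:T2} follows. The function $e^{-xt}\ind_{t>0}$ has total variation at most $2$, so
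\[
\E_{\mathbb Q}[e^{-xU}\ind_{U>0}]=\int_0^\infty e^{-xt}\Phi'(t-b_x)\,dt+O\Big(\frac{1+x}{\sqrt m}\Big)
=e^{x^2/2}\bPhi(x)+O\Big(\frac{|b_x|}{1+x}+\frac{1+x}{\sqrt m}\Big).
\]
This gives \eqref{eq:T1}, because $e^{x^2/2}\bPhi(x)\geq c/(1+x)$ and $|E_0(x)|\leq C(1+x^2)/\sqrt m\leq C'$.

\emph{Proof of \eqref{eq:T3}.} Use the density proportional to $e^{xW'+uZ_l}$. By \eqref{eq:lap}, its normalizing constant is $\exp(x^2/2+ux\gamma_l+\kappa_0x^3/6+O_u(1))$. For $|t|\leq c_2\sqrt m$ with $c_2$ small, the characteristic function of $W'-x$ under this measure has modulus
\[
\exp\Big(-\frac{t^2}2-\frac{\kappa_0xt^2}2+O_u\Big(1+\frac{t^2}{\sqrt m}\Big)+O\Big(\frac{t^4}m\Big)\Big)\leq C_ue^{-t^2/4}.
\]
So the event $\{|W'-x|\leq h\}$ has measure at most $C_u(h+m^{-1/2})$. On this event $e^{-xW'}\leq e^{-x^2+|x|h}$, which proves \eqref{eq:T3}.

\paragraph{Step 4: contribution of the bad blocks.}
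Let $C_0\geq0$ be a constant. We show that, for $m$ large,
\begin{align}
\P(|W'|\geq x-C_0,\ \cB\neq\emptyset)&\leq e^{-x^2/2-\theta y^2}\qquad(0\leq x\leq y),\label{eq:B1}\\
\P(W\geq x-C_0,\ \cB\neq\emptyset)&\leq e^{-x^2/2-\theta y^2}\qquad\big(0\leq x\leq\min(y,(1-\eps)x_*)\big).\label{eq:B2}
\end{align}

\emph{Proof of \eqref{eq:B1}.} By \eqref{eq:counts}, $\sum_i\P(V_i\geq1,\ \bar n_i>8\sqrt m)\leq Cme^{-2y^2}$. If $\bar n_i\leq8\sqrt m$ and $\cI=\{i-1,i,i+1\}$, then $|W'-W^\cI|\leq3\theta y+C$. Moreover $W^\cI$ is independent of $V_i$. By \eqref{eq:bad} and \eqref{eq:chern}, the probability in \eqref{eq:B1} is at most
\[
Cme^{-2y^2}+e^{-5\theta y^2}e^{-x^2/2+3\theta y^2+Cy}.
\]

\emph{Proof of \eqref{eq:B2}.} If $\#\cB\geq2J$, then $J$ bad blocks have the same parity. By independence and \eqref{eq:bad}, this has probability at most $e^{-5y^2}$.

Otherwise $\cB$ is a union of maximal runs $I_1,\dots,I_p$ of consecutive blocks, with fewer than $2J$ blocks in total. Fix such a family. Let $\cI$ consist of its blocks and their neighbours, and put $T_j=\sum_{i\in I_j}V_i$. The variables $T_1,\dots,T_p,W^\cI$ are independent. When $\cB=\bigcup_jI_j$, the neighbours are not bad, so
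\[
T_j>\theta ys\ \text{ for all }j,\qquad W\leq W^\cI+\sum_j(T_j/s+2\theta y)+C .
\]
Condition on the $T_j$, and use \eqref{eq:chern} and the subadditivity of $\phi_x$. The family contributes at most
\[
e^{-x^2/2+Cy}\prod_{j=1}^p\E\big[e^{\phi_x(T_j/s)+2\theta y^2}\ind_{T_j>\theta ys}\big].
\]
On $\{T_j>\theta ys\}$,
\[
\phi_x(T_j/s)+4\theta y^2\leq(1-\eps)(1+\eta)\psi_3(T_j)+4\eta\psi_2(T_j).
\]
The two weights add up to at most $1-\eta$. By Lemma \ref{lem:local}, each factor of the product is therefore at most $C\mu e^{-2\theta y^2}$. There are at most $2JB$ possible runs. So all the families together contribute at most $e^{-x^2/2+Cy}\sum_{p\geq1}(Cme^{-2\theta y^2})^p$, and \eqref{eq:B2} follows.

\paragraph{Step 5: the plug-in.}
Apply \eqref{eq:lap} with $z=0$ and $u=\pm m^{1/4}$. For a large constant $C_1$, the event $\Omega_0=\{|Z|\leq C_1m^{1/4}\}$ satisfies
\begin{equation}\label{eq:Om}
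\P(\Omega_0^c)\leq e^{-4\sqrt m}\leq e^{-y^2}.
\end{equation}
Let $x$ be real with $|x|\leq m^{1/4}$. On $\Omega_0$, $S-vx$ has the sign of $W-\Gamma_x(Z)$, where
\[
\Gamma_x(Z)=x\,\frac{s_0(\hat\lambda)}{s_0(\lambda)}+\frac ms\Big(\prod_l\Big(1+\frac{Z_l}{\sqrt m}\Big)-1-\sum_l\frac{Z_l}{\sqrt m}\Big).
\]
By \eqref{eq:s0}, $s_0^2(\hat\lambda)/s_0^2(\lambda)$ is a convex combination of monomials of degree at most $2L$ in the $1+Z_l/\sqrt m$. Hence, for $|Z|\leq2C_1m^{1/4}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Gamma_x(Z)=x+\frac x{\sqrt m}\sum_lZ_l\frac{\partial\log s_0}{\partial\log\lambda_l}+\frac1s\sum_{l<l'}Z_lZ_{l'}+O\Big(\frac{|x|+|Z|}{\sqrt m}\Big)=x+O(1).
\end{equation}
Put $x_1=x+\beta x^2=x+O(1)$, $\bar Z=Z-x\gamma$ and $\Delta=\Gamma_x(Z)-x_1$. The two sums in \eqref{eq:taylor} contribute $\beta x^2$ at $Z=x\gamma$. So, on $\Omega_0$,
\[
|\Delta|\leq C\,\frac{(|x|+|\bar Z|)(1+|\bar Z|)}{\sqrt m}.
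\]

Assume also $|x|\leq(1-\eps)x_*$. Then $|x_1|\leq y$, and $x_1$ has the sign of $x$. Put $\Pi=\bPhi(|x_1|)e^{\kappa_0x_1^3/6}$, so that $\Pi\geq e^{-x^2/2-Cy}$. For $x\geq0$ we compare the events $\{S>vx\}$ and $\{W'>x_1\}$. For $x\leq0$ we compare $\{S<vx\}$ and $\{W'<x_1\}$. In both cases the symmetric difference is covered by $\Omega_0^c$, by the events in \eqref{eq:B1} and \eqref{eq:B2} at level $|x|$, and by
\[
\Omega_0\cap\{|W'-x_1|\leq|\Delta|\}.
\]
The first three events have probability at most $\Pi/\sqrt m$.

Split the last event according to $j-1\leq|\bar Z|<j$, with $1\leq j\leq Cm^{1/4}$. On the $j$-th piece $|\Delta|\leq h_j=Cj(|x|+j)/\sqrt m$, and $|x_1|h_j\leq C_2j$ for a constant $C_2$. Apply \eqref{eq:T3} at $x_1$, for each $l$ and $u=\pm(C_2+1)$. Since $Z-x_1\gamma=\bar Z+O(1)$, the last event has probability at most
\[
C\sum_{j\geq1}j^2e^{-j}\,\frac{1+|x|}{\sqrt m}\,e^{-x_1^2/2+\kappa_0x_1^3/6}\leq C\,\frac{1+x^2}{\sqrt m}\,\Pi .
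\]
By \eqref{eq:T1}, the tail of $S$ is therefore $\Pi\,(1+O((1+x^2)/\sqrt m))$.

Finally, $\log(e^{t^2/2}\bPhi(t))$ is Lipschitz on $[0,\infty)$, and
\[
-\frac{x_1^2}2+\frac{\kappa_0x_1^3}6=-\frac{x^2}2+\frac{\kappa x^3}6+O\Big(\frac{x^4}m\Big).
\]
So $\Pi=\bPhi(|x|)e^{\kappa x^3/6}(1+O(x^2/\sqrt m))$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

We keep the notation of Section \ref{pf:main}, with $D=1$, $d=3$ and $v=1$.

\paragraph{Choice of a burst.}
Let $k^*$ attain the minimum in \eqref{eq:xstar}, and let $t^*=\pi(k^*)/s$. Then
\[
\Psi(k^*)=x_*t^*-\tfrac12t^{*2}\leq\min(x_*t^*,\tfrac12x_*^2).
\]
Since $x_*\leq m^{1/4}<s$, we have $\Psi(k^*)<\pi(k^*)$. So \eqref{eq:dilate2} applies, and with $r=50$ it gives $t^*\geq\theta_0x_*\geq4\theta y$.

Let $C_3\geq0$ be a constant, fixed below. We claim that, for $m$ large, there is $k$ such that $t=\pi(k)/s$ and $x'=(x-t+2\theta y+C_3)_+$ satisfy
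\begin{equation}\label{eq:goodk}
t>\theta y,\qquad x'\leq y,\qquad\Psi(k)+\tfrac12x'^2\leq(\tfrac12-\theta)x^2 .
\end{equation}
If $x\leq Ax_*$, then $x\leq y$, and we take $k=k^*$. Then $x'\leq x$ and
\[
\Psi(k)+\tfrac12(x-t)^2=\tfrac12x^2-(x-x_*)t\leq\tfrac12x^2-\eps\theta_0x_*^2\leq\tfrac12x^2-4\theta y^2 .
\]
Since $\frac12x'^2\leq\frac12(x-t)^2+(2\theta y+C_3)y$, \eqref{eq:goodk} follows. If $x>Ax_*$, we take $k=(k^*)^{[r]}$ with $r=\lceil(8x/(\theta_0x_*))^{1/2}\rceil$. By \eqref{eq:dilate}, $t\geq2x$, so $x'=0$. Also $\Psi(k)\leq r^2x_*^2/2\leq16xx_*/\theta_0\leq x^2/4$. This proves the claim.

\paragraph{Insertion of the burst.}
Let $\mathcal E=\{W'>x',\ \cB=\emptyset\}\cap\Omega_0$. By \eqref{eq:T2}, \eqref{eq:B1} and \eqref{eq:Om}, $\P(\mathcal E)\geq e^{-x'^2/2-Cy}$.

Fix an interval of length $1$ in the first cell of block $i$. Replace the spikes in it by those of an independent copy of the data. This does not change the law of the data. Let $\mathcal F_i$ be the event that the copy has exactly $k_l$ spikes of each neuron $l$ in this interval. Since $j!\leq j^{j-1}$,
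\[
\P(\mathcal F_i)=\prod_le^{-\rho_l}\frac{\rho_l^{k_l}}{k_l!}\geq e^{-LR}\rho\,e^{-\Psi(k)}.
\]

Suppose that $\mathcal E\cap\mathcal F_i$ occurs. The replacement creates at least $\pi(k)$ coincidences and destroys at most $V_{i-1}+V_i\leq2\theta ys$. So the new coincidence count is at least
\[
m+\sqrt m\sum_lZ_l+s(W+t-2\theta y)>m+\sqrt m\sum_lZ_l+s(x+C_3).
\]
The new spike counts are at most $n_l+k_l$. Let $\lambda^+$ and $Z^+$ be the values of $\hat\lambda$ and $Z$ for these upper bounds. As $k_l\leq\Psi(k)\leq\sqrt m$, we have $|Z^+-Z|\leq C$. By \eqref{eq:taylor},
\[
m_0(\lambda^+)+xs_0(\lambda^+)=m+\sqrt m\sum_lZ_l^++s\Gamma_x(Z^+)\leq m+\sqrt m\sum_lZ_l+s(x+C_3)
\]
for a suitable constant $C_3$. The functions $m_0$ and $s_0$ are increasing in each rate. Hence the new data satisfy $S>x$.

Only $V_{i-1}$ and $V_i$ have changed, and block $i$ has become bad. So the new data also satisfy $\max\cB=i$. Summing over these disjoint events,
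\[
\P(S>x)\geq\sum_i\P(\mathcal F_i)\P(\mathcal E)\geq cm\,e^{-\Psi(k)-x'^2/2-Cy}\geq e^{-x^2/2+\theta x^2/2},
\]
by \eqref{eq:goodk} and $y\leq Ax$. We conclude with $\bPhi(x)\leq e^{-x^2/2}$. \qed

\subsection{Proof of Proposition \ref{prop:size}}

\paragraph{Proof of the bound on $\kappa$.}
We must show that $\E[Y^3]\geq m/3$. The second and third moment measures of a compensated Poisson process are both its intensity measure carried by the diagonal. So \eqref{eq:chaos} gives
\begin{equation}\label{eq:third}
\E[Y^3]=M\sum_{\cJ_1,\cJ_2,\cJ_3}\ \prod_l\rho_l^{e_l}\int f_{\cJ_1}f_{\cJ_2}f_{\cJ_3}.
\end{equation}
The sum runs over the triples of non-empty sets in which no index belongs to exactly one set. The integral is over the variables of their union. The exponent $e_l$ is $3$, $2$ or $1$ according as $l$ belongs to none, two or three of the sets.

The marginals of $\chi$ are computed in \citep[proof of Proposition 3.1]{CL}. In our units, $\chi_\cJ$ vanishes when its arguments have range larger than $1$, and otherwise
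\begin{equation}\label{eq:marg}
\chi_\cJ=1+(L-\#\cJ)\int_0^{\tau-1}\prod_{l\in\cJ}\ind_{[u,u+1]}(t_l)\,du .
\end{equation}
In particular $f_{\{l\}}=f:=(L-1)(1/\tau-\omega)$, where $\omega(t)=(1-\min(t,\tau-t))_+$ and $\int\omega^p=2/(p+1)$. We sort the triples by their number of singletons. Those with no singleton are non-negative.

\emph{One singleton.} The integral is $\int fG$, where $G$ is a one-dimensional marginal of a product $\chi_\cJ\chi_{\cJ'}$. Now $\chi$ is the indicator of a convex set, and marginals of log-concave functions are log-concave \citep{Prekopa}. So $G$ is log-concave. Like $f$, it is symmetric about $\tau/2$, and both are thus non-decreasing on $[0,\tau/2]$. Since $\int f=0$, Chebyshev's integral inequality gives $\int fG\geq0$.

\emph{Two singletons.} The sets must be $\{l\}$, $\{l'\}$ and $\{l,l'\}$. By \eqref{eq:marg}, the integral equals
\[
(L-1)^2Q(\tau)+(L-2)\int_0^{\tau-1}\Big(\int_u^{u+1}f\Big)^2du,
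\]
where $Q(\tau)=\iint_{|t-t'|\leq1}(\omega(t)-1/\tau)(\omega(t')-1/\tau)\,dt\,dt'$. We have $\int\ind_{|t-t'|\leq1}\,dt'=2-\omega(t)$ and $\iint_{|t-t'|\leq1}\omega(t)\omega(t')\,dt\,dt'=\frac12+\frac1{12}(3-\tau)_+^4$. Hence
\[
Q(\tau)=\frac12+\frac{(3-\tau)_+^4}{12}-\frac2{3\tau}-\frac1{\tau^2},\qquad
Q'(\tau)=\frac{2\tau+6-\tau^3(3-\tau)_+^3}{3\tau^3}.
\]
Now $Q(2)=0$, and $Q'>0$ on $[2,\infty)$ because $\tau(3-\tau)\leq2$ there. So these terms are non-negative.

\emph{Three singletons.} They must be equal, and $\int f^3=-\frac12(L-1)^3(1-2/\tau)^2$. These terms add up to at least $-\Theta$, where $\Theta=\frac12M(L-1)^3\rho^3\sum_l\rho_l^{-2}$.

We compare $\Theta$ with the sum $\Theta'$ of the terms in which the three sets are the same pair. The function $\chi_{\{1,2\}}$ has integral $I_0=L(\tau-1)+1$ and a support of area $2\tau-1$. Also $I_0\geq L+1$ and $I_0/(2\tau-1)\geq(L+1)/3$. By Jensen's inequality, and then the inequality of arithmetic and geometric means,
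\[
\int\chi_{\{1,2\}}^3\geq\frac{I_0^3}{(2\tau-1)^2}\geq\frac{(L+1)^3}9\geq\frac32(L-1)^2 .
\]
Since $\bar\rho\leq1$, we have $\sum_{l<l'}(\rho_l\rho_{l'})^{-2}\geq\frac12(L-1)\sum_l\rho_l^{-2}$. So $\Theta'\geq\frac32\Theta$. Thus $\E[Y^3]$ is at least one third of the sum of the terms of \eqref{eq:third} with no singleton. One of these, with three full sets, equals $m$.

\paragraph{Proof of \eqref{eq:fixed}.}
Here $s=\sigma\sqrt M$. Put $t=\pi(k)^{1/L}$. As $t\to\infty$, $\Psi(k)\sim\sum_lk_l\log k_l$. By convexity and the inequality of the means, this sum is at least $Lt\log t$, with equality when the $k_l$ are equal.

The choice $k_l=\lceil s^{2/(2L-1)}\rceil$ gives $x_*=O(s^{1/(2L-1)}\log s)$. The two terms in \eqref{eq:xstar} are at least $t^L/(2s)$ and $st^{1-L}$. So a minimizer satisfies $\log t\sim w$, where $w=(\log M)/(2L-1)$. It follows that
\[
x_*\geq(1-o(1))\min_{t>0}\Big\{\frac{t^L}{2s}+sLw\,t^{1-L}\Big\}.
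\]
The minimum is attained at $t^{2L-1}=2(L-1)ws^2$, and it equals $\frac{2L-1}{2L-2}\,t^L/s$. Taking $k_l=\lceil t\rceil$ gives the matching upper bound. Raising to the power $2L-1$ yields \eqref{eq:fixed}. \qed

\subsection{Proofs of the corollaries}

\paragraph{Proof of Corollary \ref{cor:clt}.}
For the first statement we may assume $m\geq1$. By \eqref{eq:xlow}, $x_0=cm^{1/(4L-2)}$ is at most $\min(x_*/2,m^{1/6})$ for a small $c$. On $[0,x_0]$, Theorem \ref{thm:main} gives
\[
|\P(\pm S>vx)-\bPhi(x)|\leq C(1+x^3)\bPhi(x)/\sqrt m .
\]
Beyond $x_0$, all the tails are at most $C\bPhi(x_0)\leq C'/\sqrt m$. This proves the first statement.

For the second one, it remains to exclude a Gaussian limit along a subsequence on which $m$ converges. If $m\to0$, then $\P(S\leq0)\geq\P(X=0)\to1$. Suppose that the limit is positive. After a further extraction, each $\E[n_l]$ either tends to infinity or stays bounded, and it is at least $cm$ by \eqref{eq:sizes}. In the first case $\hat\lambda_l/\lambda_l\to1$ in probability, because $\Var(n_l)\leq C\,\E[n_l]$. The other $n_l$ and $X$ form a tight vector of integers. Along a subsequence, this vector takes some fixed value with probability bounded away from $0$. On that event $S$ is within $o_\P(1)$ of a deterministic number. This rules out a continuous limit law. \qed

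\paragraph{Proof of Corollary \ref{cor:sharp}.}
Take $R=2$. Proposition \ref{prop:size} gives $\kappa\geq c/\sqrt m$. For fixed $x$, as $m\to\infty$, Theorem \ref{thm:main} yields
\[
\frac{\P(S>x)}{\bPhi(x)}-1\geq\frac{cx^3/6-C(1+x^2)-o(1)}{\sqrt m}.
\]
Choosing $x$ large proves the lower bound for $m$ large. For bounded $m$, the Kolmogorov distance is bounded away from $0$ by the second statement of Corollary \ref{cor:clt}. The upper bound is its first statement.

In the second item, sufficiency follows from Theorem \ref{thm:main}. For necessity, suppose that $\bar x\geq um^{1/6}$ along a subsequence, for some $u>0$. If $x_*\geq um^{1/6}/2$, the ratio at $x=um^{1/6}/4$ is $(1+o(1))\cosh(\kappa x^3/6)$, which stays away from $1$. Otherwise the ratio at $x=2x_*\leq\bar x$ tends to infinity, by Theorem \ref{thm:fail}. So $\bar x=o(m^{1/6})$. Theorem \ref{thm:fail} then excludes $\bar x\geq(1+\eps)x_*$ along any subsequence. \qed

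\paragraph{Proof of Corollary \ref{cor:fdr}.}
All the thresholds used lie in $[q/(H\ell_H),q]$. The corresponding Gaussian quantiles are at most $(1+o(1))\sqrt{2\log H}$. Under the conditions of the first item, Theorem \ref{thm:main} therefore gives $\P(p\leq u)\leq(1+o(1))u$. This holds uniformly over these thresholds $u$ and over the p-values $p$ of true null hypotheses. The claim on Bonferroni's procedure follows from a union bound.

The rest of the first item is the argument of \citet{BY}. In the step-up procedure of slope $t$, a true null hypothesis contributes to the false discovery rate at most
\[
\sum_{r=1}^H\frac{\P((r-1)t<p\leq rt)}r=\sum_{r<H}\frac{\P(p\leq rt)}{r(r+1)}+\frac{\P(p\leq Ht)}H\leq(1+o(1))\,t\,\ell_H .
\]
This settles BY. The contribution also equals $\E[\ind_{p\leq r't}/r']$, where $r'$ is the number of rejections when $p$ is replaced by $0$. For independent p-values this is at most $(1+o(1))t$, which settles BH.

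For the second item, define $x$ by $2\bPhi(x)=q/(H\ell_H)$, so that $x^2\sim2\log H$. By Theorem \ref{thm:fail}, $H\,\P(S>x)\geq qe^{cx^2}/(2\ell_H)\to\infty$. The $H$ statistics are independent. So, with probability tending to $1$, some p-value is below $q/(H\ell_H)$ and each procedure makes a rejection. All the rejections are false. \qed

\begin{thebibliography}{99}

\bibitem[Albert et al.(2015)]{Albert2015}
Albert, M., Bouret, Y., Fromont, M., and Reynaud-Bouret, P. (2015). Bootstrap and permutation tests of independence for point processes. \emph{Ann. Statist.}, 43:2537--2564.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B}, 57:289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188.

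\bibitem[Chatterjee and Harel(2020)]{CH}
Chatterjee, S. and Harel, M. (2020). Localization in random geometric graphs with too many edges. \emph{Ann. Probab.}, 48:574--621.

\bibitem[Chen and Shao(2007)]{ChenShao}
Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13:581--599.

\bibitem[Chevallier and Lalo\"e(2014)]{CL}
Chevallier, J. and Lalo\"e, T. (2014). Detection of dependence patterns with delay. arXiv:1406.0476.

\bibitem[Gr\"un et al.(2002)]{Grun2002}
Gr\"un, S., Diesmann, M., and Aertsen, A. (2002). Unitary events in multiple single-neuron spiking activity: I. Detection and significance. \emph{Neural Comput.}, 14:43--80.

\bibitem[Heinrich(1982)]{Heinrich}
Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 60:501--515.

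\bibitem[Nagaev(1969)]{Nagaev}
Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory Probab. Appl.}, 14:51--64 and 193--208.

\bibitem[Petrov(1975)]{Petrov}
Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem[Pinelis and Molzon(2016)]{PinelisMolzon}
Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.}, 10:1001--1063.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Schulte and Th\"ale(2023)]{ST}
Schulte, M. and Th\"ale, C. (2023). Moderate deviations on Poisson chaos. arXiv:2304.00876.

\bibitem[Tchouanti et al.(2024)]{Tchouanti}
Tchouanti, J., L\"ocherbach, E., Reynaud-Bouret, P., and Tanr\'e, E. (2024). Separation rates for the detection of synchronization of interacting point processes in a mean field frame. Application to neuroscience. arXiv:2402.01919.

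\bibitem[Tuleau-Malot et al.(2014)]{MTGAUE}
Tuleau-Malot, C., Rouis, A., Grammont, F., and Reynaud-Bouret, P. (2014). Multiple tests based on a Gaussian approximation of the unitary events method with delayed coincidence count. \emph{Neural Comput.}, 26:1408--1454.

\end{thebibliography}

\end{document}
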